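# Limits of the Randomly Rotated kd-tree Below Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ram and Sinha [8] state that a kd-tree built after one Gaussian random rotation has the accuracy guarantee of a randomized partition tree (`RPTree`). We determine, up to a constant factor, the dimensions $d$ in which this is true. Let $\nu$ be the number of points divided by the leaf size. The statement holds for $d\ge 1+\log_{4/3}\nu$. For large $\nu$ and every $2\le d\le c\log\nu$, we construct a data set, fixed before the rotation is drawn, on which the failure probability of their search exceeds the `RPTree` bound by a factor $\nu^{\Omega(1)}$. The factor is never larger than $\nu$. In this range, matching the worst-case accuracy of one `RPTree` takes $\Omega(d)$ independent kd-trees, which cancels the saving in traversal time. In each fixed dimension $d\ge2$, a polynomial loss occurs for every distribution of invertible preconditioners, including the circulant and FastFood ones.

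**KEYWORDS:** nearest-neighbor search; kd-tree; random projections; lower bounds

## 1 WHEN A kd-TREE RUNS OUT OF DIRECTIONS

Given $n$ points $S\subset\mathbb R^d$ and a query $q$, we seek the point $p^*\in S$ closest to $q$ in the $\ell_2$ metric. Defeatist search sends $q$ down a partition tree and scans only the leaf that it reaches. With a new random direction at each node, as in `RPTree` [2], this search rarely fails when the other points are much farther away than $p^*$. Routing the query costs $O(d\log n)$.

The `RR:KDTree` of Ram and Sinha [8] multiplies the data by one Gaussian $d\times d$ matrix and then splits the coordinates in cyclic order. Routing costs $O(d^2+\log n)$, and their Theorem 1 asserts that the guarantee is unchanged. This cost improves on `RPTree` only if $d=o(\log n)$, in which case each direction is used many times on a path.

We ask how much this reuse can cost. Say that $(S,q)$ has *gap* $g\ge2$ if $\|p-q\|\ge g\|p^*-q\|$ for every other $p\in S$. Let $n_0$ be the leaf size and $\nu=n/n_0$. An `RPTree` fails with probability $O(\log\nu\cdot\log g/g)$. We prove the following.

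- For $d\ge200$ and $\nu\ge C^dg^{16}$, `RR:KDTree` can fail with probability $c\,g^{-C/d}$ at gap $g$, where $c,C>0$ are absolute constants. In particular, it can fail with constant probability at gap $2^d$, on $2^{O(d)}n_0$ points that span only three dimensions.
- For fixed $d\ge2$ and any distribution of invertible preconditioners, the same cyclic splitting rule can fail with constant probability at gap $\nu^{\Omega(1)}$. Thus Theorems 1–3 of [8] are all false without a restriction on $d$.
- For large $\nu$, the worst-case loss of `RR:KDTree` relative to the `RPTree` bound is $\nu^{\Theta(1)}$ throughout $2\le d\le c\log\nu$. There is no loss for $d\ge1+\log_{4/3}\nu$.

The first result is the main one. A direction recurs only once in $d$ levels, so one might expect each recurrence to cost a constant factor. It can cost $2^{\Omega(d)}$, because the splits in between can be made to search for a point almost orthogonal to that direction.

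Section 2 covers earlier work and the algorithms. Section 3 gives the data sets and proofs. Section 4 derives the comparison with `RPTree`, and Section 5 lists limitations.

## 2 DEFEATIST NEAREST-NEIGHBOR SEARCH

### 2.1 Guarantees and lower bounds for partition trees

Dasgupta and Sinha [2] bound the failure probability of `RPTree` in terms of averages of the ratios $\|p^*-q\|/\|p-q\|$. Their proof needs each direction to be independent of the points in the node being split. Sharing one direction across a level, as in [5], preserves this independence. The proof in [8] identifies every kd-tree split with an `RPTree` split. This step breaks down after $d$ levels, when the direction has already helped to select the node's points. The claimed equivalence has since been used to support the accuracy of an oblivious search scheme [6].

Vempala [9] shows that one random rotation lets a kd-tree reduce cell diameters at a rate governed by the intrinsic dimension. That result does not bound the probability of separating a query from its neighbor.

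The negative results that we know for defeatist search in kd-trees [3] are of three kinds.

(i) Dasgupta and Sinha [2, Section 3.3] give an example with an arbitrarily large gap that defeats fixed axes. It is built from knowledge of those axes.

(ii) Panigrahy [7] bounds the success probability by $e^{-\Omega(d/g)}$ for planted queries on uniform data. This says little when $g\gg d$.

(iii) Bazzani and Dasgupta [1] show that a median kd-tree does no better than guessing on certain product distributions when $d=\Omega(\log^3 n)$. Those instances do not have a large gap.

None of these separates a randomly rotated kd-tree from `RPTree`. Our main construction is related in spirit to the attack of Hardt and Woodruff [4], who use adaptive queries to find vectors near the kernel of a linear sketch. Our data set is not adaptive. The tree construction itself performs the search.

### 2.2 Tree construction and search

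We use Algorithms 1–3 of [8]. A node with $m\le n_0$ points is a leaf. Any other node projects its points on a direction, draws an independent $\beta\sim\mathcal U(1/4,3/4)$, and splits at the $\beta$-fractile of the projections. `RPTree` draws independent Gaussian directions. A preconditioned kd-tree cycles through the rows of one matrix $\Gamma$, using one row per level. In `RR:KDTree`, the entries of $\Gamma$ are i.i.d. $\mathcal N(0,1)$.

The search *fails* if $p^*$ is not in the leaf of $q$. The *cell* is the set of data points in the current node on the path of $q$, and $m$ always denotes its size.

We take the fractile to be the usual linearly interpolated one, at position $1+\beta(m-1)$ among the sorted projections. Each child then has at least $m/5$ and at most $1+3(m-1)/4$ points. The latter is at most $4m/5$ when $m\ge5$. A path therefore has at most
$$D=1+\lfloor\log_{4/3}\nu\rfloor$$
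splits. Since $\beta$ and $1-\beta$ have the same law, we may multiply any row by a nonzero scalar.

## 3 HARD DATA SETS + kd-TREE

In both constructions $q=0$.

### 3.1 Layers in a plane

Fix $d\ge2$ and a law of $\Gamma$ whose support contains an invertible matrix $\Gamma_0$. Write $(x,h)$ for the point $\Gamma_0^{-1}(x,h,\dots,h)^\top$. Set
$$\lambda=0.9^{1/(200d)},\qquad w=\frac{1-\lambda}{1000},\qquad \delta=\frac{c_1}{g},$$
$$t_0=d\lceil\log_{10/9}(1/\delta)\rceil,\qquad K=200t_0+1000.$$

Let $p^*=(\delta,0)$. For $0\le k\le K$, *layer* $k$ consists of $M_k$ equally spaced points on $[-w,w]\times\{h_k\}$, where $h_k=1+\lambda^k/100$. Choose $c_1\le w/4$, depending only on $\Gamma_0$, so that the gap is at least $g$.

If $\nu\ge Cg^C$ for a large enough $C$ depending on $\Gamma_0$, we can choose sizes with total $n-1$ such that $M_k\delta\ge10^4n_0$ and each $M_k$ is within $0.1\%$ of $M\cdot0.99^k$ for a common $M$.

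### 3.2 Pins, anchors, probes and targets

Now let $d\ge200$ and let $\Gamma$ be Gaussian. Write $(x,y,h)$ for the point $(x/d,y/d,h,0,\dots,0)$. Set
$$N=\lceil60g\rceil,\qquad W=100N,\qquad U=100W,\qquad R=200U^2.$$

**Centers.** Apart from $p^*$, the data consist of tiny clusters of distinct points in this three-dimensional subspace. We use one symbol for a cluster and its center.

- The two *pins* are $P=(0,0,-1)$ and $P'=(0,-6,-2)$. The nearest neighbor is the single point $p^*=(30/N)P$.
- For $1\le i\le U$, *column* $i$ has the *anchors* $Z=(iU,\,y,\,R-iU)$ with $y\in(\tau_i+U\mathbb Z)\cap[0,3R]$. The shifts $\tau_i$ are fixed in Lemma 1. Put $v_Z=Z/(R-iU)$.
- Let $e=(0,1,0)$ and $u_\sigma=(1,\sigma,0)$. For each anchor $Z$, each $\sigma\in\{0,1/N,\dots,1\}$ and each $0\le k\le N$, there are a *probe* and a *target*:
$$Y_{Z,\sigma,k}=Z+(W+100k)(u_\sigma-v_Z)-10Wv_Z+(20k/N-10)e,\tag{1}$$
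$$T_{Z,\sigma,k}=Y_{Z,\sigma,k}-P-10v_Z+(24/N)e.\tag{2}$$

The probes and targets of $Z$ form its *family* and belong to its column. Anchors, probes and targets are called *far*. Their number is at most some $J=O(N^4)$.

The centers are distinct: for a far center, $h$ determines its kind, column and index $k$, and then $y$ determines the rest. Every center has $|h|\ge1$. Clusters of radius at most $1/2$ therefore give gap $N/60\ge g$.

**Sizes.** Let $\Lambda=10^5\,5^dJ$ and $\mu=\lfloor n/(2\Lambda^4)\rfloor$. Each target has $\mu$ points, each probe has $\Lambda\mu$, each anchor has $\Lambda^2\mu$, and $P$ has $\Lambda^3\mu$. The remaining points, at least $(1-1/\Lambda)n$ of them, form $P'$. For a large absolute $C$, the condition $\nu\ge C^dg^{16}$ ensures
$$\mu/5^d\ge1000\,d\,n_0.\tag{3}$$

**Rows.** Up to scaling, a row of $\Gamma$ acts as $\varphi(x,y,h)=h+ax+by$. We call the row

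- *ordinary* if $|a|,|b|\le0.01$;
- *tilted* if $2\le a\le3$ and $|b|\le0.01$;
- *critical* if it is proportional to $\psi=y-sx-\theta h$, where $1\le\theta\le2$, and $s\in[0,1]$ is within $1/(100N)$ of a multiple $\sigma_0$ of $1/N$.

A critical row defines the *slab* $\{\psi(P')<\psi<\psi(P)\}$. Here $\psi(P')=2\theta-6\in[-4,-2]$ and $\psi(P)=\theta$.

The construction works as follows. Two critical splits through the pins discard all far points outside the slab. The tree then isolates one anchor. The slab contains only one line of its probes, which is almost parallel to the slab. Ordinary splits move along this line to its last probe $Y$ in the slab, where $\psi(Y)\approx\psi(P)$. By (2), the corresponding target has $\psi\approx0$. A tilted split removes the other targets, and a later critical split passes between $q$ and $p^*$.

### 3.3 Failure probabilities

**Theorem 1.** *Fix $d\ge2$ and a law of $\Gamma$ whose support contains an invertible matrix. There are $c,C>0$, depending on this law, such that for all $g\ge2$ and $\nu\ge Cg^C$, some planar instance with gap $g$ makes the preconditioned kd-tree fail with probability at least $c$.*

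**Proof.** Use Section 3.1. With constant probability, $\Gamma$ is so close to $\Gamma_0$ that its first row is proportional to $\psi=x-\theta h$ with $|\theta|\le w/2$, and each other row is proportional to some $h+ax$ with $|a|\le1$. Fix such a $\Gamma$, and suppose that $p^*$ stays in the cell for $t_0$ splits.

Let $I$ start as the smallest interval containing the $\psi$-values of all layers, and intersect it with each constraint imposed by the first row. Then $[0,\delta]\subset I$. The $\psi$-range of each layer contains $[-0.49w,0.49w]$, and corresponding endpoints of these ranges differ by at most $w/200$. Each range therefore covers all but $2.1\%$ of $I$.

Put $u_k=M\,0.99^k|I|/(2w)$. Layer $k$ has between $0.97u_k$ and $1.01u_k$ points with $\psi\in I$. It has at most $0.11u_k$ in either extreme tenth of $I$.

We show by induction that after $t\le t_0$ splits,
$$|I|\le3w\cdot0.9^{\lceil t/d\rceil},$$
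and that for some $k\le200t$ the cell consists of $p^*$, all points with $\psi\in I$ in the layers after $k$, and some such points in layer $k$. This holds initially. For a cell of this form, summing over the next 1000 layers gives $m\ge96u_k>n_0$.

Suppose the next split uses the first row. Either extreme tenth of $I$ contains at most $12u_k<m/5$ points of the cell. The threshold avoids both, so $|I|$ is multiplied by at most $0.9$.

Any other row equals $(1+a\theta)h+a\psi$. For $i\le200(t+1)$,
$$(1+a\theta)(h_i-h_{i+1})\ge0.0099(1-\lambda)\,0.9^{(t+1)/d}>|I|.$$
Within the cell, this row therefore puts layer $i$ above all later layers. It puts $q$ and $p^*$ below every layer. The layers after $k+200$, together with $p^*$, contain at most $14u_k<m/5$ points. The new cell thus has the required form, with index at most $k+200$.

At $t=t_0$ we obtain $|I|\le3w\delta<\delta$, a contradiction. □

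The theorem covers `RR:KDTree`. It also covers the circulant and FastFood trees of [8], with $d$ a power of two for the latter. Their supports contain invertible matrices: take the convolution vector to be $(1,0,\dots,0)$, or the Gaussian diagonal to be the identity.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For all $d\ge200$, $g\ge2$ and $\nu\ge C^dg^{16}$, some instance with gap $g$, contained in a three-dimensional subspace, makes `RR:KDTree` fail with probability at least $c\,g^{-C/d}$.*

**Proof.** Use Section 3.2 and Lemmas 1–3 below. Condition on a matrix $\Gamma$ as in Lemma 1, and let $Z,Y,T$ be the clusters identified in Lemma 2.

Call a split *gentle* at the low end if $\beta\in[0.25,0.26]$, and gentle at the high end if $\beta\in[0.74,0.75]$. Each event has probability $1/50$. For $m\ge1000$, the child at that end has between $0.24m$ and $0.27m$ points.

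We impose a sequence of requirements on the fractiles that together force failure. Each has conditional probability at least $p_0=50^{-11}/2$ given the past. All cells that we split have at least $\mu/5^d$ points, so by (3) none is a leaf.

*Step 1: forming the slab.* At most $F=J\Lambda^2\mu+1$ points lie outside the pins, and
$$1000F\le0.02\Lambda^3\mu/5^d.$$
While $m\ge1000F$, Lemma 2(a) shows that a noncritical split removes only pin points, taking $P'$ before $P$.

At each critical split in this step, require a gentle split at the end of the currently larger pin. Its threshold lies inside that pin. At the first critical split, $m\ge n/5^d$, so the larger pin is $P'$. This split removes all far points below the slab.

We claim that $P$ keeps at least $0.4\Lambda^3\mu$ points as long as any point of $P'$ remains. During that time, only a critical split can remove points of $P$. Such a split, applied to a cell of size $m$, leaves $P$ with at least $0.22m$ points and at least $40\%$ of its previous size. The next eleven rows are ordinary and reduce the cell below $0.09m$, so they must remove all of $P'$. There is thus at most one such split, which proves the claim.

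When the cell first has fewer than $0.4\Lambda^3\mu$ points, $P'$ is gone. During the next $d$ splits, $m\ge0.08\Lambda^3\mu/5^d\ge1000F$. One of these splits is critical and passes through $P$. Step 1 ends just after it. The cell now consists of $p^*$, part of $P$, and exactly the far clusters in the slab, all intact.

*Step 2: controlling the two special rows.* Call the remaining points of $P$ the *near side*, and the remaining far points the *far side*. The *share* of a side is its size divided by $m$. Initially the near share is at least $0.99$.

For each stretch of ordinary rows, require the conclusion of Lemma 3. At each tilted or critical row, require a gentle split at the end occupied by $P$, apart from the three exceptions in Steps 3–5.

By induction, the following holds just before each tilted or critical split:

> The near share is at least $0.3$. The far share is also at least $0.3$, unless the far side has lost no point since Step 1.

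Indeed, a gentle split in a side of share at least $0.3$ leaves it a share above $0.02$, so Lemma 3 applies to the next stretch. This also covers the exceptional splits in Steps 3 and 4.

The nonexceptional tilted and critical splits remove only points of $P$. Once $m<\Lambda^2\mu$, the anchor $Z$ cannot be intact, so from then on both shares are at least $0.3$ before these rows.

*Step 3: isolating the anchor.* Consider the first tilted split with $m<\Lambda^2\mu$. Then $m\ge\Lambda^2\mu/5^d$, so all probes and targets together have at most $10^{-5}m$ points. Some anchor point must remain.

Since Step 1, only ordinary splits have removed far points. By Lemma 2(b), none of their thresholds on the far side has been below the cluster $Z$, since that would have removed every anchor. The family of $Z$ in the slab is therefore intact. As $Z$ is not intact, some threshold has passed through it and removed all earlier columns.

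Require this tilted split to be gentle at the far end. All but $10^{-5}m$ far points belong to $Z$, so the threshold lies inside $Z$. By Lemma 2(b), it removes all later columns and preserves the family of $Z$.

*Step 4: isolating the target.* Consider the first tilted split with $m<\Lambda\mu$. It comes after Step 3, and all targets together have at most $10^{-5}m$ points. Some anchor or probe point must remain.

By Lemma 2(c), no ordinary threshold on the far side has been below $Y$, so $T$ is intact. As $Y$ is not intact, some ordinary threshold has passed through it. That split removed $Z$ and all probes and targets of smaller index.

Again require a gentle split at the far end. Its threshold lies inside $Y$. It removes the targets of larger index and preserves $T$. The far side is now $T$ and part of $Y$.

*Step 5: separating $q$ from $p^*$.* Consider the first critical split with $m<\mu$. It comes after Step 4 and has $m\ge\mu/5^d$. An ordinary split has removed some point of $T$, and hence all of $Y$. Thus $T$ makes up the whole far side and has share at least $0.3$.

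By Lemma 2(d),
$$\psi(q)<\psi(T)<\psi(p^*)<\psi(P).$$
Require a gentle split at the low end. Its threshold lies inside $T$, so the search fails.

The number of splits is at most $1+\log_{5/4}(5^dn/\mu)=O(d+\log g)$. There are at most four requirements per cycle of $d$ rows, hence $O(1+(\log g)/d)$ in total. They all hold with probability at least $p_0^{O(1+(\log g)/d)}$. Multiplying by the constant of Lemma 1 proves the theorem. □

The next theorem is the argument of Dasgupta and Sinha [2], written for gaps and interpolated fractiles. Define
$$B(g)=2D\,\frac{1+\ln(g-1)}{g-1}.$$

**Theorem 3.** *On every instance with gap $g\ge2$, `RPTree` fails with probability at most $B(g)$. The same bound holds for `RR:KDTree` if $d\ge D$. In every dimension, `RR:KDTree` fails with probability at most $\nu B(g)$.*

**Proof.** For a Gaussian direction $\omega$ and a data point $p\ne p^*$, let
$$\xi_p=\min\left\{1,\frac{|\langle\omega,q-p^*\rangle|}{|\langle\omega,p-p^*\rangle|}\right\}.$$
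For $\|u\|\le\|v\|$, the angle between $v+u$ and $v-u$ is at most $2\arcsin(\|u\|/\|v\|)$. Hence $\Pr(|\langle\omega,v\rangle|\le|\langle\omega,u\rangle|)\le\|u\|/\|v\|$. This gives $\Pr(\xi_p>z)\le1/(z(g-1))$, and integration gives $\mathbb E\xi_p\le B(g)/(2D)$.

Consider a cell containing $p^*$, and move along its sorted projections from $p^*$ toward $q$. Of the interval between consecutive projections that ends at $p$, at most a fraction $\xi_p$ lies between $p^*$ and $q$. Given the cell and $\omega$, the separation probability is therefore at most
$$\frac2{m-1}\sum_{p\in\text{cell},\ p\ne p^*}\xi_p.$$
If $\omega$ is independent of the cell, this has expectation at most $B(g)/D$. That is the case in `RPTree`, and in `RR:KDTree` when $d\ge D$. Otherwise, use $m-1\ge n_0$ and sum over all of $S\setminus\{p^*\}$ to get $\nu B(g)/D$. Finally, sum over the $D$ levels. □

We now prove the three lemmas used in Theorem 2.

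**Lemma 1.** *The shifts $\tau_i$ and the cluster radius can be fixed so that, with probability at least an absolute constant, $\Gamma$ has the following properties.*

*(a) One row is critical, one is tilted, their cyclic distance is at least 12, and all other rows are ordinary.*

*(b) Some anchor lies in the slab.*

*(c) Under each row, the clusters, $q$ and $p^*$ occupy pairwise disjoint intervals.*

**Proof.** For row $i$, we have $(a,b)=(\Gamma_{i1},\Gamma_{i2})/(d\,\Gamma_{i3})$. This pair has density
$$\frac{d^2}{2\pi}\big(1+d^2(a^2+b^2)\big)^{-3/2}.$$
The tilted and critical rows correspond to bounded regions whose areas are at least absolute constants. For critical rows, this follows from $(a,b)=(s,-1)/\theta$ and the fact that the allowed $s$ have measure $1/50$. Each of the two types thus has probability $\Omega(1/d)$.

The tail of this density is $\Pr(a^2+b^2>r^2)=(1+d^2r^2)^{-1/2}$. So a row is ordinary with probability at least $1-100/d$, and $(1-100/d)^d\ge4^{-100}$. Summing over the $d(d-23)$ placements of the two special rows shows that (a) has constant probability.

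Draw the $\tau_i$ independently and uniformly from $[0,U)$. Given $\Gamma$ satisfying (a), each column independently has an anchor with $-2<\psi<1$ with probability $3/U$. Thus (b) has conditional probability at least $1-e^{-3}$. Fix the shifts by averaging.

Almost surely, every row takes distinct values on the centers, $q$ and $p^*$. The probability of (c) therefore tends to one as the radius tends to zero. □

**Lemma 2.** *Let $\Gamma$ be as in Lemma 1. Let $Z$ be the anchor in the slab with the largest column index, and write $Y_k=Y_{Z,\sigma_0,k}$ and $T_k=T_{Z,\sigma_0,k}$.*

*(a) Every noncritical row has $\varphi(P')<\varphi(P)<\varphi(p^*)<0$ and is positive on the far centers.*

*(b) Every noncritical row puts each family below its anchor. In each column, the centers in the slab come from at most one anchor and its family. Among these centers, ordinary rows put later columns lower, and the tilted row puts later columns higher.*

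*(c) The members of the family of $Z$ in the slab are among the $Y_k$ and $T_k$. Ordinary rows order these as $Y_0>T_0>Y_1>T_1>\cdots$. The tilted row orders them as $T_0<Y_0<T_1<Y_1<\cdots$.*

*(d) Some $Y_k$ lies in the slab. If $Y$ is the last one and $T$ is its target, then $0<\psi(T)<\psi(p^*)<\psi(P)$.*

**Proof.** For every anchor $A$ and noncritical row, $\varphi(v_A)\in[0.95,1.05]$. Hence $\varphi(u_\sigma-v_A)$ lies in $[-1.07,-0.93]$ for ordinary rows and in $[0.94,2.06]$ for the tilted row. By (1) and (2), a target lies between 8 and 10 below its probe, and every member $p$ of the family of $A$ satisfies
$$-13W<\varphi(p)-\varphi(A)<0.\tag{4}$$
Since $\varphi(A)>0.9R$, all far values are positive. Also $\varphi(P')\le-1.94$, $\varphi(P)=-1$ and $\varphi(p^*)=-30/N$. This proves (a).

Each member of the family has the form $\rho A+z$, with $1/2\le\rho\le1$ and $|\psi(z)|\le2W+13$. If it or $A$ lies in the slab, then $|\psi(A)|\le5W$. The $\psi$-values of the anchors in a column are $U=100W$ apart, so at most one qualifies. For an anchor in column $i$,
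$$\varphi(A)=(1+b\theta)R+(a-1+bs-b\theta)\,iU+b\,\psi(A).$$
The coefficient of $iU$ is at most $-0.97$ for ordinary rows and at least $0.98$ for the tilted row. Together with (4), this proves (b).

For the anchor $Z$ we have $|\psi(v_Z)|\le5/R$, and
$$\psi(Y_{Z,\sigma,k})=\psi(Z)+(W+100k)(\sigma-s)+\frac{20k}N-10-(11W+100k)\psi(v_Z).\tag{5}$$
The last term has absolute value below $0.01$. For $\sigma\ne\sigma_0$, the second term has absolute value at least 99. A probe and its target differ in $\psi$ by at most 3, so both are then outside the slab.

Next, $\varphi(Y_{k+1})-\varphi(Y_k)$ is below $-90$ for ordinary rows and above $90$ for the tilted row. Each target is less than 10 below its probe, so (c) follows.

For $\sigma=\sigma_0$, equation (5) gives $\psi(Y_0)<0$, $\psi(Y_N)>2$ and
$$18/N\le\psi(Y_{k+1})-\psi(Y_k)\le22/N.$$
The last probe in the slab thus exists and has $\theta-22/N\le\psi(Y)<\theta$. By (2), $1/N\le\psi(T)\le25/N$. Since $\psi(p^*)=30\theta/N$, this proves (d). □

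**Lemma 3.** *Let $\Gamma$ be as in Lemma 1. Suppose the cell consists of $p^*$, a near side of share at least $0.02$, and a nonempty far side. Apply $k$ ordinary rows, where $11\le k\le d$ and all cells split have at least $1000d$ points. With probability at least $50^{-11}/2$, the following hold at the end:*

- *$p^*$ is in the cell and the near share is at least $0.3$;*
- *the far share is at least $0.3$, unless it began below $0.02$ and the far side lost no point.*

**Proof.** By Lemma 2(a), each split removes points from just one side. It removes $p^*$ only if it also empties the near side. The share of the other side grows by a factor of at least $5/4$.

The fractile position is uniform on an interval of length $(m-1)/2$. So the conditional probability that a split cuts a specified side and leaves it a share below $\varepsilon$ is at most
$$\frac{2(0.8\varepsilon m+2)}{m-1}\le2\varepsilon+\frac5m.$$

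Call one of the first $k-11$ splits *bad* if it leaves the side that it cuts with share below $0.02(4/5)^i$, where $i$ of these $k-11$ splits remain after it. Summing over the first bad split and the two sides bounds the probability of any bad split by $2(0.2+0.005)<1/2$. If none is bad, $p^*$ remains. Moreover, each side that was cut, or that began with share at least $0.02$, now has share at least $0.02$.

With probability $50^{-11}$, each of the last eleven splits is gentle at the currently larger side. Such a split leaves that side a share of at least $(0.499-0.27)/0.73>0.3$, and multiplies the other share by at least $1.3$. The lemma follows because $0.02\cdot1.3^{11}>0.3$. □

## 4 COMPARISON WITH RPTree

**Corollary 1.** *There is an absolute $c>0$ such that the following holds for all sufficiently large $\nu$ and all $2\le d\le c\log\nu$. Some instance with gap $g\ge\nu^c$ has both properties below.*

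*(a) `RR:KDTree` fails with probability at least $\nu^cB(g)$.*

*(b) A forest of independent `RR:KDTree`s needs $\Omega(d)$ trees, and hence $\Omega(d\log\nu)$ traversal steps, to fail no more often than one `RPTree`.*

**Proof.** Let $C$ be the constant of Theorem 2, and first suppose $d\ge\max\{200,2C\}$. Take $g=\nu^{1/32}$. For small enough $c$ we have $C^d\le\nu^{1/2}$ and $2^d\le g$. Theorem 2 gives failure probability $\Omega(g^{-1/2})$, whereas $B(g)=O(\log^2\nu/g)$. This proves (a).

Since $g^{1/d}\ge2$, the bound of Theorem 2 is also at least $g^{-C'/d}$ for an absolute $C'$. A forest of $L$ independent trees thus fails with probability at least $g^{-C'L/d}$. One `RPTree` fails with probability at most $B(g)\le g^{-1/2}$, so $L\ge d/(2C')$ is necessary. Every path has at least $\log_5\nu$ splits, which proves (b).

For the finitely many smaller dimensions, Theorem 1 gives (a), and (b) is immediate. □

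By Theorem 3, the factor in (a) cannot exceed $\nu$, and the range of $d$ cannot extend to $D$. The exponent and the range are therefore optimal up to constant factors. Table 1 collects the bounds.

**Table 1: Failure probabilities. The first three rows refer to our instances, and the last to every instance with gap $g$.**

| Dimension | Preconditioner | `RPTree` | kd-tree |
|---|---|---|---|
| fixed $d\ge2$ | any invertible law | $\le\nu^{-\Omega(1)}$ | $\Omega(1)$ |
| $200\le d\le c\log\nu$ | Gaussian | $\le\nu^{-\Omega(1)}$ | $\ge\nu^{-O(1/d)}$ |
| $d=\lfloor c\log\nu\rfloor$ | Gaussian | $\le\nu^{-\Omega(1)}$ | $\Omega(1)$ |
| $d\ge D$ | Gaussian | $\le B(g)$ | $\le B(g)$ |

The proof of Theorem 2 uses only three columns of $\Gamma$. It therefore applies to any tree that cycles through $d\ge200$ independent Gaussian directions with this fractile rule, in any ambient dimension of at least three. Even in high dimension, such a tree needs $\Omega(\log\nu)$ directions to keep the `RPTree` guarantee.

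## 5 CONCLUDING REMARKS

A Gaussian rotation gives a cyclic kd-tree the `RPTree` guarantee as long as no direction repeats. Once $\log\nu$ is a large enough constant multiple of $d$, the guarantee can be wrong by a polynomial factor.

These are worst-case asymptotic results. The constants are far too extreme to predict behavior on the data sets of [8], and the results do not conflict with those experiments. We analyze only defeatist search with cyclic axes and the fractile rule of [8]. For the circulant and FastFood preconditioners, we treat only fixed dimension.

Two questions remain. One is the exact constant at which the transition occurs, between $c\log\nu$ and $\log_{4/3}\nu$. The other is whether constant failure probability at polynomial gap, which we obtain at both ends of the range of $d$, is possible throughout it.

## REFERENCES

[1] M. Bazzani and S. Dasgupta. 2026. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.

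[2] S. Dasgupta and K. Sinha. 2013. Randomized partition trees for exact nearest neighbor search. In *COLT*. 317–337.

[3] J. H. Friedman, J. L. Bentley, and R. A. Finkel. 1977. An algorithm for finding best matches in logarithmic expected time. *ACM Trans. Math. Software* 3, 209–226.

[4] M. Hardt and D. P. Woodruff. 2013. How robust are linear sketches to adaptive inputs? In *STOC*.

[5] V. Hyvönen, T. Pitkänen, S. Tasoulis, E. Jääsaari, R. Tuomainen, L. Wang, J. Corander, and T. Roos. 2016. Fast nearest neighbor search through sparse random projections and voting. In *IEEE Big Data*. 881–888.

[6] Z. Li, Z. Guo, M. Zhou, C. Shi, and C. Hong. 2026. O2N2: Efficient doubly oblivious approximate nearest neighbor search. arXiv:2611.03415.

[7] R. Panigrahy. 2008. An improved algorithm finding nearest neighbor using kd-trees. In *LATIN*.

[8] P. Ram and K. Sinha. 2019. Revisiting kd-tree for nearest neighbor search. In *KDD*.

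[9] S. S. Vempala. 2012. Randomly-oriented k-d trees adapt to intrinsic dimension. In *FSTTCS*.
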